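# Dimension-free multiplier bootstrap tests for skewed high-dimensional data with applications to MANOVA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized multiplier bootstrap test is proposed for linear hypotheses about high-dimensional means, including one- and two-way MANOVA with unequal cell sizes. The observations are independent. They may be skewed, non-identically distributed and arbitrarily dependent across coordinates. Each observation receives a random weight whose odd moments vanish from order three up to a high order, and a smoothed maximum of clipped contrasts is calibrated by sign changes. The level error obeys a finite-sample bound that involves neither the number of groups nor the number $d$ of contrasts. The error is smaller than any power of the sample size $n$ for uniformly sub-exponential contrasts, and a small correction makes it zero when the contrasts have a known bound. Under either tail condition, the test attains the detection boundary of the two-sided Gaussian maximum test with known covariance, up to $o(\sqrt{\log d/n})$, when $d\to\infty$ and $\log d\le n/\mathrm{polylog}(n)$. No test does so uniformly when $\log d$ is proportional to $n$. Gaussian approximation, by comparison, holds uniformly only for $\log d=o(n^{1/3})$.

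*Keywords:* Bootstrap, MANOVA, GLHT, randomization test, skewness

## 1. Introduction

Consider $K$ groups of random vectors $V_{k,i}\in\mathbb R^p$, $i=1,\dots,n$, $k=1,\dots,K$, with group means $\mu_1,\dots,\mu_K$. Stack the $i$-th observations into $V_i\in\mathbb R^{Kp}$ and the means into $\mu\in\mathbb R^{Kp}$. We assume that $V_1,\dots,V_n$ are independent. They need not have the same distribution, and their coordinates may be dependent in any way.

Chakraborty and Sakhanenko (2023) test a linear hypothesis about $\mu$ by choosing $Kp\times Kp$ matrices $A^{(1)},\dots,A^{(L)}$ such that $A^{(l)}\mu=0$ under the null hypothesis. Stack $A^{(1)}V_i,\dots,A^{(L)}V_i$ into $Y_i\in\mathbb R^d$, $d=LKp$, and call its coordinates the *contrasts*. Their mean $\theta=\mathbb EY_i$ is zero under $H_0$. The statistic of those authors is $\max_jn^{-1/2}\sum_iY_{ij}$, and it is calibrated with Gaussian multipliers. Their best stated error bound is of order $(\log d)^{3/2}n^{-1/2}\log n$. This leaves two questions: how many groups, coordinates and matrices can a test of this type handle, and how accurate can its level be?

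We change the statistic in three ways. First, the contrasts are clipped at a level $\tau$, giving $U_{ij}=\max\{-\tau,\min(Y_{ij},\tau)\}$. Second, the maximum is replaced by

$$F_\beta(x)=\beta^{-1}\log\sum_{j=1}^d\exp(\beta x_j),\qquad 0\le F_\beta(x)-\max_jx_j\le\beta^{-1}\log d .$$

Third, the observations are multiplied by i.i.d. weights $w_1,\dots,w_n$ such that

$$P(w_i=1)\approx1,\qquad \mathbb Ew_i\approx 1,\qquad\mathbb Ew_i^2\approx1,\qquad \mathbb Ew_i^3=\mathbb Ew_i^5=\dots=\mathbb Ew_i^{2m+1}=0 .$$

For $m=1$ the weight is $-M$ with probability $1/(1+M^3)$ and $1$ otherwise, where $M$ is large. For general $m$ it takes the values $1,-M,2M,\dots,(-1)^mmM$ with the probabilities given in Appendix A.

The proposed statistic and its bootstrapped form are

$$T_n=F_\beta\Big(n^{-1/2}\sum_{i=1}^nw_iU_i\Big)+\frac\zeta\beta,\qquad T_n^e=F_\beta\Big(n^{-1/2}\sum_{i=1}^ne_iw_iU_i\Big)+\frac\zeta\beta .$$

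Here $e_1,\dots,e_n$ are i.i.d. random signs, and $\zeta$ has the logistic distribution function $\Lambda(t)=1/(1+\exp(-t))$. The data, the weights, the signs and $\zeta$ are independent. The test at level $\alpha\in(0,1)$ rejects if

$$T_n>Q_\alpha,\qquad\text{where }\ P_{e,\zeta}(T_n^e>Q_\alpha)=\alpha,$$

and $P_{e,\zeta}$ is the probability with the data and the weights held fixed. In the *Monte Carlo version*, the distribution of $e$ is replaced by the uniform distribution on $N+1$ sign vectors: $e^0=(1,\dots,1)$ and $N$ independent random ones.

The reason for the weights is as follows. Bootstrap multipliers cannot reproduce all moments of skewed data, because $\mathbb Ee=0$ and $\mathbb Ee^2=\mathbb Ee^3=1$ force $\mathbb Ee^4\ge2$. Random signs do reproduce every even moment. The weights remove the odd moments of orders $3,\dots,2m+1$ from the statistic itself, in all directions at once, and they nearly preserve its mean and covariance. Under $H_0$ the first moment vanishes too, so the weighted data behave almost like symmetric data. Sign changes are exact for symmetric data in any dimension.

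We show that the resulting level error does not depend on $p$, $K$ or $L$. It is smaller than any power of $n$ for uniformly sub-exponential contrasts, and it can be made zero for contrasts with a known bound. Under these tail conditions the bootstrap also recovers the null quantile of $T_n$ in every dimension. The two-sided test has the first-order detection boundary of the Gaussian test with known covariance for $\log d$ up to $n/\mathrm{polylog}(n)$, and this range is optimal up to the logarithmic factors.

Most maximum-type tests, including those of Xue and Yao (2020) and Lin et al. (2023), rest on Gaussian approximation in the tradition of Chernozhukov et al. (2013, 2017). The limits of this approach are now known. Lopes and Masini (2026) obtained a near $n^{-1/2}$ rate for general covariances. Chernozhukov et al. (2026a) proved that the sharp error for bounded coordinates is $(\log d)^{3/2}n^{-1/2}$, so uniform approximation stops at $\log d\asymp n^{1/3}$. Even when the third moments cancel and the correlations stay away from $\pm1$, it stops at $\log d\asymp n^{1/2}$ (Chernozhukov et al., 2026b). Our level bound uses no Gaussian approximation.

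Section 2 states the results. Section 3 relates them to other tests, and Section 4 discusses their limitations. Appendix A gives the technical conditions and the symmetrization theorem behind the results. Appendix B contains the proofs.

## 2. Main results

The tuning constants are an integer $m\ge1$ and numbers $M\ge2$, $\tau>0$, $\beta>0$. We require throughout that

$$\beta\,\tau\,mM\le\sqrt n/6.\tag{T}$$

The effect of clipping is measured by $b=\max_{i,j}\mathbb E(|Y_{ij}|-\tau)_+$.

The asymptotic results use conditions (C) of Appendix A, which ask for bounded variances and mild rates for the tuning constants. They place no upper bound on $d$. They hold in the following three cases, with $B\ge 1$ fixed, $M=\sqrt{\log n}$ and equality in (T). The last column is the range in Corollary 3(a).

| | Condition for all $i,j$ | $\tau$ | $m$ | Level error, any $d$ | Range of $\log d$ for power |
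|---|---|---|---|---|---|
| (E1) | $\lvert Y_{ij}\rvert\le B$, $B$ known | $B$ | $\lceil\log n\rceil$ | $0$, after correction | $o(n/\log^3n)$ |
| (E2) | $\mathbb E\exp(\lvert Y_{ij}\rvert/B)\le2$ | $\log^2n$ | $\lceil\log^2n\rceil$ | $O(n^{-c\log n})$, $c=c(B)>0$ | $o(n/\log^9n)$ |
| (E3) | $\mathbb E\lvert Y_{ij}\rvert^q\le B^q$, $q>2$ | $n^{1/q}$ | $\lceil\log n\rceil$ | $o(1)$ | $o(n^{1-2/q}/\log^3n)$ |

These conditions concern one contrast at a time, and none of the tuning constants depends on $d$. If the rows of the matrices have $\ell_1$-norm at most $s$, the triangle inequality transfers the conditions from the coordinates of $V_i$ to the contrasts, with $B$ multiplied by $s$. Under $H_0$ the same holds with $V_i-\mu$ in place of $V_i$.

### 2.1. Balanced MANOVA

For $H_0:\mu_1=\dots=\mu_K$, take matrices whose $K$ column blocks sum to zero, so that $\theta=0$ under $H_0$. We call the list of contrasts *two-sided* if it has the form $(Y_i',-Y_i')$. The results below use only that $Y_1,\dots,Y_n$ are independent with common mean $\theta$.

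**Theorem 1.** *Assume (T) and let $\theta=0$. The following statements hold for every $n$, $d$ and $\alpha$, for the test and for its Monte Carlo version with any $N$.*

*(a) We have*

$$\big|P(T_n>Q_\alpha)-\alpha\big|\le\epsilon_n:=n4^{-m}+3\beta\sqrt n\,b .$$

*(b) Suppose that $|Y_{ij}|\le\tau$ for all $i,j$. Then the corrected test (B.3) rejects with probability exactly $\alpha$. For every data set within this bound, its rejection probability differs from that of the uncorrected test by at most $n4^{-m}/\min(\alpha,1-\alpha)$.*

No variance has to be bounded below, and the covariance may be singular. Since $L$ does not appear in the bound, one may list every matrix that one would like to choose from after seeing the data. The statistic then makes the choice at no cost in level. The same critical value identifies the non-zero contrasts.

**Corollary 1.** *Assume (T), and let $\theta$ be arbitrary. Declare $\theta_j\ne0$ whenever $n^{-1/2}\sum_iw_iU_{ij}+\zeta/\beta>Q_\alpha$. The probability of at least one false declaration is at most $\alpha+\epsilon_n$, where $b$ is computed over the contrasts with $\theta_j=0$.*

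An accurate level is not enough, since a very conservative test can be brought up to level $\alpha$ by tossing a coin. We next show that $Q_\alpha$ is the right critical value. From now on $\alpha$ is fixed, and $Q_\alpha$ is computed from the full distribution of $e$. Put

$$\xi_i=U_i-\mathbb EU_i,\qquad S=n^{-1/2}\sum_{i=1}^nw_i\xi_i,\qquad T^\circ=F_\beta(S)+\zeta/\beta,$$

and define $c_\gamma$ by $P(T^\circ>c_\gamma)=\gamma$. Thus $c_\alpha$ is the critical value of an oracle who knows the distribution of the noise. Under $H_0$ we have $T_n=T^\circ+O_P(\sqrt n\,b)$.

**Theorem 2.** *Assume (C), and fix $0<\eta<\min(\alpha,1-\alpha)$. For any sequence of dimensions,*

$$c_{\alpha+\eta}-O_P(\Delta_n)\le Q_\alpha\le c_{\alpha-\eta}+O_P(\Delta_n),\qquad \Delta_n=\beta\tau m\sqrt{M/n}+\sqrt n\,b+\|\theta\|_\infty .$$

The first two terms of $\Delta_n$ tend to zero under (C). So the error vanishes in absolute terms whenever $\|\theta\|_\infty\to0$, although $c_\alpha$ may grow like a power of $n$. As a consequence, the local alternatives of Chakraborty and Sakhanenko (2023), given in (i) below, are detected in every dimension.

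**Corollary 2.** *Assume (C) and $\|\theta\|_\infty=O(1)$, and let $a_n\to\infty$ arbitrarily slowly. Suppose that either (i) $\min_j\theta_j\ge a_nn^{-1/2}$, or (ii) the list of contrasts is two-sided and $\min_j|\theta_j|\ge a_nn^{-1/2}$. Then $P(T_n>Q_\alpha)\to1$, for any sequence of dimensions.*

It remains to see what the three modifications cost in power. Let $\bar\Sigma=n^{-1}\sum_i\mathrm{Cov}(Y_i)$ and $Z\sim N(0,\bar\Sigma)$. Put

$$z_\gamma=\inf\{t:P(\max_jZ_j>t)\le\gamma\},\qquad \Pi(t)=P\big(\max_j(Z_j+\sqrt n\,\theta_j)>t\big).$$

Then $\Pi(z_\alpha)$ is the power of the unmodified maximum test for Gaussian data with known covariance. The sequence $\kappa_n\to0$ from (C) measures the change in covariance caused by weighting and clipping.

**Theorem 3.** *Assume (C) and $\sqrt n\|\theta\|_\infty=O(\sqrt{\log d})$. Let $\delta_n>0$ satisfy*

$$\frac{\log d}{\beta\delta_n}\to0,\qquad\frac{\kappa_n\log d}{\delta_n^2}\to0.\tag{2.1}$$

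*Then, for fixed $0<\eta<\min(\alpha,1-\alpha)$,*

$$\Pi(z_{\alpha-\eta}+\delta_n)-o(1)\le P(T_n>Q_\alpha)\le\Pi(z_{\alpha+\eta}-\delta_n)+o(1).$$

**Corollary 3.** *Assume (C).*

*(a) Let $d\to\infty$ and $\log d=o(\beta^2)$. Suppose that $\max_j\theta_j=\|\theta\|_\infty$, as is always the case for a two-sided list. If*

$$\sqrt n\,\|\theta\|_\infty\ge z_\alpha+a\sqrt{\log d}\tag{2.2}$$

*for some fixed $a>0$, then $P(T_n>Q_\alpha)\to1$.*

*(b) Suppose that $\min_j\bar\Sigma_{jj}$ is bounded away from zero, $\sqrt n\|\theta\|_\infty=O(\sqrt{\log d})$, $(\log d)^{3/2}=o(\beta)$ and $\kappa_n\log^2d\to0$. Then, for every fixed $\eta$ as in Theorem 3,*

$$\Pi(z_{\alpha-\eta})-o(1)\le P(T_n>Q_\alpha)\le\Pi(z_{\alpha+\eta})+o(1).$$

The Gaussian test itself has power at most $\alpha+o(1)$ against a single shifted contrast of size $(z_\alpha-a\sqrt{\log d})/\sqrt n$. So (2.2) is its detection boundary to first order. This boundary adapts to dependence among the contrasts through $z_\alpha$.

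Part (b) says that in smaller dimensions no local power is lost either. Under (E2), with $M=n^{2/7}$ and equality in (T), it covers $\log d\le n^{c}$ for every $c<1/7$. The level error is then still smaller than any power of $n$.

Under (E1) and (E2), the range in part (a) cannot be extended beyond logarithmic factors by any method.

**Proposition 1.** *Let $(\log d)/n\to\rho\in(0,\infty)$. There are $\vartheta>\sqrt{2\rho}$ and distributions $P_0,\dots,P_d$ of i.i.d. vectors $Y_i$ with the following properties. Each has identity covariance and coordinates bounded by a constant depending only on $\rho$. The mean is zero under $P_0$, and it is $\vartheta$ times the $j$-th basis vector under $P_j$. For every sequence of tests,*

$$\min_{1\le j\le d}P_j(\text{reject})\le P_0(\text{reject})+o(1).$$

In this example $z_\alpha=(1+o(1))\sqrt{2\log d}$, also after the list is made two-sided. So the alternatives satisfy (2.2), and yet no test of level $\alpha$ detects them all.

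### 2.2. Unbalanced MANOVA

Now let the groups be independent, with $n_k$ independent observations in group $k$. We use blocking, as in Chakraborty and Sakhanenko (2023); the device goes back to Scheffé (1943). Choose $n\le\min_kn_k$. Split each group into $n$ blocks whose sizes differ by at most one, and replace $V_{k,i}$ by the average of the $i$-th block.

**Corollary 4.** *Theorems 1–3 and Corollaries 1–3 hold for the contrasts of the block averages, with their conditions imposed on these contrasts. No condition on the ratios $n_k/n$ is needed.*

Averaging does not increase the tail constants in (E1)–(E3), and it costs little efficiency. Suppose that group $k$ has a common covariance matrix, and put $r=\lfloor n_k/n\rfloor$. By the Kantorovich inequality, the mean of its block averages has at most $1+1/(4r(r+1))$ times the covariance of its sample mean.

### 2.3. Two-way MANOVA and GLHT

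For a general linear hypothesis (GLHT) $H_0:G\mu=0$, take the rows of the matrices $A^{(l)}$ from the row space of $G$. Then $\theta=0$ under $H_0$, and all the results apply.

In a two-way layout, treat the cells as groups, with means $\mu_{uv}$. Interactions are tested with the coordinates of $\mu_{uv}-\mu_{uv'}-\mu_{u'v}+\mu_{u'v'}$, for which $s=4$. Main effects are tested with those of $\sum_v\lambda_v(\mu_{uv}-\mu_{u'v})$, where $\lambda$ is a probability vector, and then $s=2$. The cell sizes, covariances and shapes may all differ, and the number of cells does not enter the level bound.

## 3. Connection with other tests

### 3.1. Moment matching and conservative bootstraps

Multipliers that match the third moment were studied by Mammen (1993) and, for maxima, by Deng and Zhang (2020). Koike (2024) proved second-order accuracy of a double wild bootstrap, assuming Stein kernels, an invertible covariance and $\log^3d\le n$. These methods move the bootstrap towards the skewed statistic. We move the statistic towards a symmetric bootstrap.

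Deng (2020) and Chernozhukov et al. (2022) obtain better bounds on over-rejection by slightly inflating the critical value. Those bounds are one-sided, whereas Theorem 1 is two-sided.

### 3.2. Sign-change tests

The exactness of sign-change tests under symmetry is classical (Hoeffding, 1952). Arlot et al. (2010), Chernozhukov et al. (2022) and Zinovev (2026) use symmetry to obtain guarantees in high dimensions. Theorem 1 replaces symmetry by a zero mean, at the price of weighting and smoothing.

The correction in Theorem 1(b) leaves a test equal to $\alpha$ plus terms that are linear in one observation each. Hoeffding (1977) studied this form for unbiased estimators of zero under moment constraints.

### 3.3. Weighted sums

The closest earlier idea known to us is that of Nasari (2016), who randomly weights Student's statistic to reduce its skewness and trades this against the size of the confidence region. Klartag and Sodin (2012) showed that suitable weights improve the Berry–Esseen rate to $1/n$. Our weights cancel arbitrarily many odd moments with vanishing loss of efficiency, and they are combined with sign changes instead of a normal approximation.

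The smooth maximum and logistic smoothing appear as proof devices in Chernozhukov et al. (2013, 2026a); here they are part of the test. Truncation of maximum statistics for heavy tails is used, for example, by Liu and Lopes (2024).

## 4. Discussion and conclusion

The restriction $\log d=o(n^{1/3})$ and the level error $n^{-1/2}$ come from the usual calibration, and the testing problem does not impose them. For bounded or sub-exponential contrasts, the level can be made essentially exact in every dimension. The number of groups, coordinates and matrices then affects only the power, which is that of the Gaussian maximum test to first order for $\log d$ almost as large as $n$.

The results have three limitations. First, they concern a modified and randomized test, not the original statistic. Second, condition (T) needs large samples when $m$ is large enough for Theorem 1(a) to be informative. We report no simulations and make no claim about performance at small sample sizes. Third, a logarithmic gap remains between Corollary 3(a) and Proposition 1, and we do not prove that the range under (E3) is optimal.

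## Appendix A. Technical conditions and the main theoretical result

Put $b_2^2=\max_{i,j}\mathbb E(|Y_{ij}|-\tau)_+^2$. Conditions (C) are the following.

(C1) Condition (T) holds, $\beta\ge1$, $\tau\ge1$, $d\ge3$, and $\mathrm{Var}(Y_{ij})\le\sigma^2$ for all $i,j$ and a fixed $\sigma$.

(C2) As $n\to\infty$, we have $n4^{-m}\to0$, $\beta\sqrt n\,b\to0$ and $\kappa_n:=(1+\log m)/M+b_2\to0$.

Under (E1), $b=b_2=0$. Under (E2), $b\le2B\exp(-\tau/B)$ and $b_2^2\le4B^2\exp(-\tau/B)$. Under (E3), $b\le B^q\tau^{1-q}$ and $b_2^2\le B^q\tau^{2-q}$. Equality in (T) gives $\beta\sqrt n\,b=nb/(6\tau mM)$. These bounds verify (C) for large $n$ and $d\ge3$, and they give the entries of the table in Section 2.

We now define the weights. For $r=1,\dots,m$ let

$$\ell_r=\prod_{1\le t\le m,\ t\ne r}\frac{t^2-M^{-2}}{t^2-r^2},\qquad p_r=\frac{|\ell_r|}{(rM)^3},\qquad \bar p=\sum_{r=1}^mp_r ,$$

and set

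$$P(w=1)=\frac1{1+\bar p},\qquad P\big(w=(-1)^rrM\big)=\frac{p_r}{1+\bar p}.$$

**Lemma 1.** *We have $|w|\le mM$ and $\mathbb Ew^3=\mathbb Ew^5=\dots=\mathbb Ew^{2m+1}=0$. Moreover,*

$$\mathbb E|w|\le2,\quad\mathbb E|w-1|\le\frac5{M^2},\quad|\mathbb Ew^2-1|\le\frac{2(1+\log m)}M,\quad\mathbb E|w|^3\le3m,\quad\mathbb Ew^4\le3m^2M.$$

Call a bounded measurable function $\Phi:(\mathbb R^d)^n\to\mathbb R$ *$R$-regular* if it has the following property. For each $i$ and all real values of the other arguments, the map $x_i\mapsto\Phi(x_1,\dots,x_n)$ agrees on $\{\|x_i\|_\infty<R\}$ with a function that is holomorphic and at most $1$ in modulus on $\{z\in\mathbb C^d:\|z\|_\infty<R\}$.

**Theorem 4.** *Let $u_1,\dots,u_n$ be independent random vectors in $\mathbb R^d$ with $\|u_i\|_\infty\le\tau'$ and $\|\mathbb Eu_i\|_\infty\le b'$. Let $w_i$ be i.i.d. weights as above and $\varepsilon_i$ i.i.d. random signs, the three sequences being independent. If $\Phi$ is $R$-regular and $R\ge2mM\tau'$, then*

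$$\big|\mathbb E\Phi(w_1u_1,\dots,w_nu_n)-\mathbb E\Phi(\varepsilon_1w_1u_1,\dots,\varepsilon_nw_nu_n)\big|\le n\Big(\frac{4^{-m}}6+\frac{2b'}R\Big).$$

The point of the next lemma is that the whole bootstrap test is regular, including its data-dependent critical value. For $x=(x_1,\dots,x_n)$ and a sign vector $e$, put $f_e(x)=F_\beta(n^{-1/2}\sum_ie_ix_i)$. Let $\mathcal E$ be either the list of all sign vectors or the Monte Carlo list. Define $Q_\alpha(x)$ and $\Phi_\alpha(x)$ by

$$\frac1{|\mathcal E|}\sum_{e\in\mathcal E}\Lambda\big(\beta\{f_e(x)-Q_\alpha(x)\}\big)=\alpha,\qquad \Phi_\alpha(x)=\Lambda\big(\beta\{f_{e^0}(x)-Q_\alpha(x)\}\big).\tag{A.1}$$

At $x_i=w_iU_i$, these are the critical value and the conditional probability of rejection.

**Lemma 2.** *For every $d$, $\alpha$ and $\mathcal E$, the function $\Phi_\alpha$ is $R$-regular with $R=\pi\sqrt n/(4\beta)$. So is $\Lambda(\beta\{f_e(x)-t\})$ for every $e$ and every real $t$.*

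## Appendix B. Proofs

Constants $C$ depend at most on $\sigma$. We use the Efron–Stein inequality in the following form. If $W$ is a function of independent variables and $W_i$ does not depend on the $i$-th of them, then $\mathrm{Var}(W)\le\sum_i\mathbb E(W-W_i)^2$ (Boucheron et al., 2013, Section 3.1).

**Proof of Lemma 1.** The numbers $\ell_r$ are the values at $1$ of the Lagrange basis polynomials for the nodes $(rM)^2$, $r=1,\dots,m$. Hence $\sum_r\ell_r(rM)^{2a}=1$ for $a=0,\dots,m-1$. Since $\ell_r$ has sign $(-1)^{r-1}$,

$$(1+\bar p)\,\mathbb Ew^{2a+3}=1+\sum_r(-1)^r|\ell_r|(rM)^{2a}=1-\sum_r\ell_r(rM)^{2a}=0 .$$

Also,

$$|\ell_r|\le\prod_{t\ne r}\frac{t^2}{|t^2-r^2|}=\frac{2(m!)^2}{(m-r)!\,(m+r)!}\le2,$$

so $p_r\le2(rM)^{-3}$. The moment bounds follow by summing over $r$, using $M\ge2$, $\sum_r r^{-2}<5/3$ and $\sum_{r\le m}r^{-1}\le1+\log m$. □

**Proof of Theorem 4.** Put $x_l=w_lu_l$, and insert the signs one at a time. The difference of expectations equals $\sum_i\mathbb E\{g_i(w_i)-g_i(\varepsilon_iw_i)\}$, where

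$$g_i(z)=\Phi(\varepsilon_1x_1,\dots,\varepsilon_{i-1}x_{i-1},\,zu_i,\,x_{i+1},\dots,x_n).$$

The function $g_i$ is independent of $(w_i,\varepsilon_i)$. It is holomorphic and bounded by $1$ on $|z|<2mM$. By Cauchy's estimate its Taylor coefficients satisfy $|g_{i,r}|\le(2mM)^{-r}$.

Averaging over $(w_i,\varepsilon_i)$ removes the even terms of the Taylor series, and Lemma 1 removes the odd terms of orders $3,\dots,2m+1$. With $P_w$ the distribution of $w$, we obtain

$$\int\frac{g_i(z)-g_i(-z)}2\,P_w(dz)=g_i'(0)\,\mathbb Ew+D_i,\qquad|D_i|\le\sum_{r\ge2m+3,\ r\text{ odd}}2^{-r}=\frac{4^{-m}}6 .\tag{B.1}$$

Finally, $g_i'(0)=\langle\nabla_i,u_i\rangle$, where $\nabla_i$ is the gradient of $\Phi$ in its $i$-th argument at the point where that argument is zero. This gradient is independent of $u_i$. Cauchy's estimate in the direction $\mathrm{sign}(\nabla_i)$ gives $\|\nabla_i\|_1\le1/R$. Hence $|\mathbb Eg_i'(0)|\le b'/R$. Use $|\mathbb Ew|\le2$ and sum over $i$. □

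**Proof of Lemma 2.** Let $x_i$ be complex with $\|x_i\|_\infty<R$, and let the other arguments be real. Each term of the sum that defines $\exp(\beta f_e(x))$ lies in the sector $|\arg z|<\pi/4$, and so does the sum. With the principal logarithm, $s_e=\beta f_e(x)$ is holomorphic in $x_i$ and $|\mathrm{Im}\,s_e|<\pi/4$.

On the strip $|\mathrm{Im}\,z|<\pi/2$ the function $\Lambda$ is holomorphic and $|\Lambda|\le1$, because $\mathrm{Re}\exp(-z)>0$. Moreover, $\mathrm{Im}\,\Lambda(z)$ has the sign of $\mathrm{Im}\,z$ there. This proves the second assertion.

For the first, fix any numbers $s_e$ with $|\mathrm{Im}\,s_e|<\pi/4$ and consider

$$H(t)=|\mathcal E|^{-1}\sum_{e\in\mathcal E}\Lambda(s_e-t)-\alpha$$

on the rectangle $|\mathrm{Re}\,t|\le a$, $|\mathrm{Im}\,t|\le\pi/4$. We have $\mathrm{Im}\,H>0$ on the bottom side and $\mathrm{Im}\,H<0$ on the top side. For large $a$, $H$ is close to $-\alpha$ on the right side and close to $1-\alpha$ on the left side. Therefore $H$ winds exactly once around $0$ along the boundary.

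By the argument principle, $H$ has exactly one zero $t(s)$ in the strip $|\mathrm{Im}\,t|<\pi/4$, and this zero is simple. By the implicit function theorem, $t(s)$ is holomorphic in $s$. For real $x$ it equals $\beta Q_\alpha(x)$. Since $|\mathrm{Im}\{s_{e^0}-t(s)\}|<\pi/2$, the function $\Lambda(s_{e^0}-t(s))$ is the required extension of $\Phi_\alpha$. □

**Proof of Theorem 1.** For every fixed $x$,

$$\mathbb E\Phi_\alpha(\varepsilon_1x_1,\dots,\varepsilon_nx_n)=\alpha,\tag{B.2}$$

where the expectation includes the Monte Carlo signs, if there are any. For the full list, this follows from (A.1) because $Q_\alpha(x)$ is invariant under sign changes. For the Monte Carlo list, the coordinatewise products $e^0\varepsilon,\dots,e^N\varepsilon$ are i.i.d. and $Q_\alpha$ is a symmetric function of them. So the $N+1$ terms of the average in (A.1) have the same expectation, which must be $\alpha$.

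By (T), $R=\pi\sqrt n/(4\beta)\ge4mM\tau$. Since $\theta=0$, we have $\|\mathbb EU_i\|_\infty\le b$. Apply Theorem 4 and Lemma 2 with $u_i=U_i$, conditionally on $\mathcal E$. As $2n/R\le3\beta\sqrt n$, this proves (a).

For (b), we have $U_i=Y_i$. Draw the signs $\varepsilon_i$, and compute $D_1,\dots,D_n$ from (B.1) with $\Phi=\Phi_\alpha$ and $u_i=Y_i$. Each is a finite combination of values of $g_i$ and of $g_i'(0)$. Write $\Phi_\alpha$ for its value at $x_i=w_iY_i$. Put $\omega=n4^{-m}/6$ and $\alpha_*=\min(\alpha,1-\alpha)$. The corrected test rejects with probability

$$\phi=\alpha+\frac{\alpha_*}{\alpha_*+\omega}\Big(\Phi_\alpha-\sum_{i=1}^nD_i-\alpha\Big).\tag{B.3}$$

We have $\Phi_\alpha-\sum_iD_i\in[-\omega,1+\omega]$. Hence $0\le\phi\le1$ and $|\phi-\Phi_\alpha|\le2\omega/\alpha_*$. Under $H_0$ we have $\mathbb Eg_i'(0)=0$. The proof of Theorem 4 and (B.2) then give $\mathbb E\Phi_\alpha-\alpha=\sum_i\mathbb ED_i$, so $\mathbb E\phi=\alpha$. □

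**Proof of Corollary 1.** Let $T_n^0$ and $Q_\alpha^0$ be computed from the contrasts with $\theta_j=0$ alone, using the same weights, signs and $\zeta$. Deleting coordinates decreases $F_\beta$, so $Q_\alpha^0\le Q_\alpha$. Since $F_\beta$ dominates the maximum, a false declaration implies $T_n^0>Q_\alpha^0$. Apply Theorem 1(a). □

The remaining proofs use some common facts. We have $\|\xi_i\|_\infty\le2\tau$. Clipping is $1$-Lipschitz, so $\mathbb E\xi_{ij}^2\le\sigma^2$. Also $U_i=\xi_i+\theta+b_i$ with $\|b_i\|_\infty\le b$. Put $\bar w=n^{-1}\sum_iw_i$. Since $F_\beta$ is $1$-Lipschitz for $\|\cdot\|_\infty$, Lemma 1 gives

$$T_n=F_\beta(S+\sqrt n\,\bar w\,\theta)+\zeta/\beta+O_P(\sqrt n\,b),\qquad\bar w=1+O_P(M^{-2}).\tag{B.4}$$

Let $\pi_j(x)=\partial_jF_\beta(x)$. These numbers form a probability vector, and

$$\pi_j(x+v)\le\exp(2\beta\|v\|_\infty)\,\pi_j(x).\tag{B.5}$$

By (T), $\beta\|v\|_\infty\le1/3$ for $v=z\xi_i/\sqrt n$ with $|z|\le mM$.

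**Proof of Theorem 2.** Let $Q_\gamma^\circ=Q_\gamma(w_1\xi_1,\dots,w_n\xi_n)$ for $\gamma\in(0,1)$.

*Step 1: the critical value has small variance.* Fix $i$. Let $h(z)$ and $f_e(z)$ be the values of $Q_\gamma$ and $f_e$ when $w_i\xi_i$ is replaced by $z\xi_i$, for real $|z|\le mM$. The function $h$ is even, so $h'(0)=0$. With $\pi_j^e(z)$ the corresponding gradients of $F_\beta$, put

$$m_e(z)=n^{-1}\sum_j\pi^e_j(z)\,\xi_{ij}^2 .$$

Then $(f_e')^2\le m_e$ and $0\le f_e''\le\beta m_e$.

Let $\nu_e(z)$ be the probability vector proportional to $\Lambda'(\beta\{f_e(z)-h(z)\})$. Differentiating (A.1) twice gives

$$h'=\sum_e\nu_ef_e',\qquad h''=\sum_e\nu_ef_e''+\beta\sum_e\nu_e\frac{\Lambda''}{\Lambda'}\,(f_e'-h')^2 .$$

Since $|\Lambda''|\le\Lambda'$, it follows that $|h''|\le2\beta\sum_e\nu_em_e$.

Both $\beta f_e(z)$ and $\beta h(z)$ are within $1/3$ of their values at zero. Since $\log\Lambda'$ is $1$-Lipschitz, $\nu_e(z)\le C\nu_e(0)$. By (B.5), $\pi_j^e(z)\le C\pi_j^e(0)$. Therefore

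$$|h(w_i)-h(0)|\le C\beta n^{-1}w_i^2\sum_j\lambda_j\xi_{ij}^2,\qquad\lambda_j=\sum_e\nu_e(0)\pi_j^e(0).$$

The probability vector $\lambda$ and the value $h(0)$ do not depend on $(w_i,\xi_i)$. Also $\mathbb E\xi_{ij}^4\le4\tau^2\sigma^2$. The Efron–Stein inequality, Jensen's inequality and Lemma 1 give

$$\mathrm{Var}(Q_\gamma^\circ)\le v^2:=C\beta^2\tau^2m^2M/n .$$

*Step 2: it is close to the true quantile.* Let $\gamma=\alpha\pm\eta/2$. Theorem 4 with $\tau'=2\tau$ and $b'=0$, Lemma 2 and (B.2) show that $|P(T^\circ>Q_\gamma^\circ)-\gamma|\le n4^{-m}$. This is at most $\eta/4$ for large $n$. Put $\bar c=\mathbb EQ_\gamma^\circ$ and $t=2v/\sqrt\eta$. Chebyshev's inequality yields

$$P(T^\circ>\bar c+t)\le\gamma+\eta/2,\qquad P(T^\circ>\bar c-t)\ge\gamma-\eta/2 .$$

Thus $c_{\gamma+\eta/2}-t\le\bar c\le c_{\gamma-\eta/2}+t$, while $Q_\gamma^\circ=\bar c+O_P(v)$.

*Step 3: the mean has little effect.* Replacing $U_i$ by $\xi_i$ changes $T_n^e$ by at most

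$$\|\theta\|_\infty\Big|n^{-1/2}\sum_ie_iw_i\Big|+n^{-1/2}b\sum_i|w_i| .$$

Outside a set of signs of probability at most $\eta/2$, this is bounded by

$$W_n=\|\theta\|_\infty\Big(\frac2{\eta n}\sum_iw_i^2\Big)^{1/2}+n^{-1/2}b\sum_i|w_i|=O_P(\|\theta\|_\infty+\sqrt n\,b).$$

Hence $Q^\circ_{\alpha+\eta/2}-W_n\le Q_\alpha\le Q^\circ_{\alpha-\eta/2}+W_n$. Combine this with Step 2. □

**Proof of Corollary 2.** Let $S^{(i)}=S-w_i\xi_i/\sqrt n$. By (B.5),

$$|F_\beta(S)-F_\beta(S^{(i)})|\le Cn^{-1/2}|w_i|\sum_j\pi_j(S^{(i)})\,|\xi_{ij}| .$$

The Efron–Stein inequality gives $\mathrm{Var}\,F_\beta(S)=O(1)$. Since $\beta\ge1$, we have $c_{\alpha-\eta}=\mathbb EF_\beta(S)+O(1)$. Theorem 2 then gives $Q_\alpha\le F_\beta(S)+O_P(1)$. In case (i), (B.4) shows that $T_n\ge F_\beta(S)+a_n/2-O_P(1)$ with probability tending to one, which suffices.

In case (ii), let $S'$ consist of the coordinates of $S$ with $\theta_j>0$. Up to order, $S=(S',-S')$, so

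$$F_\beta(S)\le\max\{F_\beta(S'),F_\beta(-S')\}+\beta^{-1}\log2 .$$

The two variables $F_\beta(\pm S')+\zeta/\beta$ have bounded variances. Their sign-randomized versions have the same law. So, by Theorem 4 and the second assertion of Lemma 2, their distribution functions differ by at most $n4^{-m}\to0$. By Chebyshev's inequality their means differ by $O(1)$. Therefore $F_\beta(S)\le F_\beta(S')+O_P(1)$. On the other hand, (B.4) gives $T_n\ge F_\beta(S')+a_n/2-O_P(1)$ with probability tending to one. □

**Proof of Theorem 3.** Put $\delta=\delta_n/8$. We first show that, uniformly in $y\in\mathbb R^d$ and $t\in\mathbb R$,

$$P\big(\max_j(S_j+y_j)>t+2\delta\big)\le P\big(\max_j(Z_j+y_j)>t\big)+o(1),\tag{B.6}$$

and that the same holds with $S$ and $Z$ interchanged. This is a Lindeberg argument of the kind used by Chernozhukov et al. (2013).

Let $\beta'=(\log d)/\delta$. By (2.1), $\beta'\le\beta$ for large $n$. Fix a smooth $g$ with $1_{[2,\infty)}\le g\le1_{(1,\infty)}$, and set $H(x)=g(\{F_{\beta'}(x+y)-t\}/\delta)$. Then

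$$1\{\max_j(x_j+y_j)>t+2\delta\}\le H(x)\le1\{\max_j(x_j+y_j)>t\},$$

so it suffices to prove that $\mathbb EH(S)-\mathbb EH(Z)\to0$ uniformly.

In this proof let $\pi(x)$ be the gradient of $F_{\beta'}$ at $x+y$. The first three derivatives of $F_{\beta'}$ in a direction $v$ are the mean of $v$, $\beta'$ times its variance, and $\beta'^2$ times its third central moment, all under $\pi$. Since $1/\delta\le\beta'$, the chain rule gives

$$|\partial_v^3H(x)|\le\frac{C\beta'^2}\delta\sum_j\pi_j(x)|v_j|^3,\qquad\sum_{j,k}|\partial_{jk}H(x)|\le\frac{C\beta'}\delta .$$

Replace the summands $w_i\xi_i/\sqrt n$, one at a time, by independent centered Gaussian vectors with the same covariances. The Taylor terms of orders up to two cancel. For $v=w_i\xi_i/\sqrt n$ and $0\le r\le1$, inequality (B.5) and Lemma 1 give

$$\mathbb E\sum_j\pi_j(x+rv)|v_j|^3\le Cm\tau n^{-3/2}.$$

For the Gaussian vector $v$, Jensen's inequality gives $\pi_j(x+rv)\le\pi_j(x)\exp\{r\beta'(v_j-\langle\pi(x),v\rangle)\}$. The exponent is a centered Gaussian variable with bounded variance, because $\beta'\le\sqrt n$. By the Cauchy–Schwarz inequality the same expectation is at most $Cn^{-3/2}$. By (T) and (2.1), the total replacement error is at most

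$$\frac{C\log^2d}{\delta^3}\cdot\frac{m\tau}{\sqrt n}\le C\,\frac{\log d}{\beta\delta}\cdot\frac{\log d}{M\delta^2}\to0 .$$

The resulting Gaussian vector has covariance $n^{-1}\mathbb Ew^2\sum_i\mathrm{Cov}(U_i)$. Its entries differ from those of $\bar\Sigma$ by at most $\sigma^2|\mathbb Ew^2-1|+2\sigma b_2\le C\kappa_n$. Gaussian interpolation and the bound on the second derivatives show that changing the covariance to $\bar\Sigma$ costs at most $C\kappa_n(\log d)/\delta^2\to0$. This proves (B.6) and its converse.

By (2.1), $T^\circ=\max_jS_j+o_P(\delta)$. Taking $y=0$, we obtain for large $n$

$$c_{\alpha-\eta/2}\le z_{\alpha-\eta}+3\delta,\qquad c_{\alpha+\eta/2}\ge z_{\alpha+\eta}-4\delta .\tag{B.7}$$

So far the size of $\theta$ has not been used.

Conditions (T), (C) and (2.1) imply $\sqrt n\,b=o(1/\beta)=o(\delta)$, $n^{-1/2}\le1/M$ and $\sqrt{(\log d)/M}=o(\delta)$. With $\sqrt n\|\theta\|_\infty=O(\sqrt{\log d})$, it follows that $\Delta_n=o(\delta)$. By (B.4) it also follows that

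$$T_n=\max_j(S_j+\sqrt n\,\theta_j)+o_P(\delta).$$

Theorem 2 with $\eta/2$ and (B.7) show that $z_{\alpha+\eta}-5\delta\le Q_\alpha\le z_{\alpha-\eta}+4\delta$ with probability tending to one. Apply (B.6) and its converse with $y=\sqrt n\,\theta$. The rejection probability then lies between $\Pi(z_{\alpha-\eta}+7\delta)-o(1)$ and $\Pi(z_{\alpha+\eta}-8\delta)+o(1)$. □

**Proof of Corollary 3.** (a) Since $\log d=o(\beta^2)$ and $\kappa_n\to0$, condition (2.1) holds for some $\delta_n=o(\sqrt{\log d})$. The Gaussian Poincaré inequality gives $\mathrm{Var}(\max_jZ_j)\le\sigma^2$, and $0\le\mathbb E\max_jZ_j\le\sigma\sqrt{2\log d}$. Hence $z_{\alpha-\eta}=z_\alpha+O(1)$ and $-O(1)\le z_\alpha\le O(\sqrt{\log d})$. By Theorem 2 and (B.7),

$$Q_\alpha\le z_\alpha+o_P(\sqrt{\log d})+O_P(\|\theta\|_\infty).$$

Keeping only a coordinate with $\theta_j=\|\theta\|_\infty$ in (B.4) gives

$$T_n\ge(1-o_P(1))\sqrt n\,\|\theta\|_\infty-O_P(1).$$

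The claim follows from (2.2).

(b) Now (2.1) holds for some $\delta_n=o(1/\sqrt{\log d})$. We use Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1). It states that $P(Z\le y+\delta)-P(Z\le y)\le C'\delta\sqrt{\log d}$ for all $y\in\mathbb R^d$ and $\delta>0$, where the inequalities between vectors are coordinatewise and $C'$ depends only on the lower bound for the variances. Hence $\sup_t|\Pi(t\pm\delta_n)-\Pi(t)|\to0$, and Theorem 3 applies. □

**Proof of Proposition 1.** For $\vartheta>0$ put $v=\sqrt{1+\vartheta^2/4}$ and $r=\vartheta/(2v)$. Let $\nu_0$ and $\nu_1$ be the distributions on the two points $\vartheta/2\pm v$ that give the upper point mass $(1-r)/2$ and $(1+r)/2$, respectively. They have means $0$ and $\vartheta$, and both have variance $1$. Their Kullback–Leibler divergence is

$$\mathrm{KL}(\vartheta)=r\log\frac{1+r}{1-r}=\frac\vartheta v\,\mathrm{arsinh}\frac\vartheta2<\frac{\vartheta^2}2 .$$

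By continuity we can choose $\vartheta>\sqrt{2\rho}$ and $\rho'$ with $\mathrm{KL}(\vartheta)<\rho'<\rho$.

Under $P_0$ let all coordinates be independent with distribution $\nu_0$. Under $P_j$ let the $j$-th coordinate have distribution $\nu_1$ instead. The likelihood ratios $\mathcal L_j=dP_j/dP_0$ of the whole sample are i.i.d. under $P_0$. Put $\mathcal L_j'=\mathcal L_j1\{\mathcal L_j\le\exp(n\rho')\}$. By the law of large numbers,

$$\mathbb E_0\mathcal L_j'=P_j(\log\mathcal L_j\le n\rho')\to1 .$$

Also $\mathrm{Var}_0(d^{-1}\sum_j\mathcal L_j')\le\exp(n\rho')/d\to0$. Thus $\mathbb E_0|d^{-1}\sum_j\mathcal L_j-1|\to0$. In other words, $d^{-1}\sum_jP_j$ and $P_0$ merge in total variation, which proves the claim. □

**Proof of Corollary 4.** The stacked block averages are independent and have common mean $\mu$. Their contrasts are therefore independent with common mean $\theta$, and the preceding proofs use nothing else about the design. □
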